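# First-Order Rewritability and Containment in Horn Description Logics under the Full ABox Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ontology-mediated conjunctive queries over data that may use every concept and role name, a case left open by Bienvenu, Hansen, Lutz and Wolter. In their setting, which assumes standard names, FO-rewritability is then PSpace-complete for $\mathcal{EL}$ and $\mathcal{ELH}_\bot$, ExpSpace-complete for $\mathcal{ELI}$ and $\mathcal{ELIH}_\bot$, and 2ExpTime-complete from $\mathcal{ELHF}$ or $\mathcal{ELIF}$ up to Horn-$\mathcal{SHIF}$. For these logics, containment of queries with possibly different ontologies is as hard as for arbitrary signatures. We also show that, for arbitrary signatures, both problems are 2ExpTime-complete in $\mathcal{ELF}$. This corrects a published ExpTime upper bound.

## 1 Introduction

An ontology-mediated query (OMQ) $(\mathcal T,\Sigma,q)$ consists of a description logic (DL) TBox $\mathcal T$, the signature $\Sigma$ available to the data, and a query $q$. If it can be rewritten into first-order logic (FO), then a relational database system can evaluate it without ontological reasoning. Deciding whether such a rewriting exists, and whether one OMQ is contained in another, are therefore basic tasks of static analysis.

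For Horn DLs and conjunctive queries (CQs), the reference result is Theorem 5 of Bienvenu, Hansen, Lutz and Wolter [2016], henceforth [BHLW]. It states that both problems are 2ExpTime-complete from $\mathcal{ELI}$ to Horn-$\mathcal{SHIF}$ and ExpTime-complete from $\mathcal{EL}$ to $\mathcal{ELHF}_\bot$. The lower bounds rely on auxiliary concept names that the data may not mention. Unless a user declares a signature, however, there are no such names. The authors leave open the complexity of both problems for this *full* signature.

We answer their question for all five DLs on which their results are based, namely $\mathcal{EL}$, $\mathcal{ELI}$, $\mathcal{ELHF}_\bot$, $\mathcal{ELIHF}_\bot$ and Horn-$\mathcal{SHIF}$. The table lists completeness results for CQs, with those proved here in bold.

| DL | Arbitrary $\Sigma$, both problems | Full $\Sigma$, FO-rewritability | Full $\Sigma$, containment |
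|---|---|---|---|
| $\mathcal{EL}$ to $\mathcal{ELH}_\bot$ | ExpTime | **PSpace** | **ExpTime** |
| $\mathcal{ELI}$ to $\mathcal{ELIH}_\bot$ | 2ExpTime | **ExpSpace** | **2ExpTime** |
| $\mathcal{ELF}$, $\mathcal{ELF}_\bot$ | **2ExpTime** | open | **2ExpTime** |
| $\mathcal{ELHF}$, $\mathcal{ELHF}_\bot$ | **2ExpTime** | **2ExpTime** | **2ExpTime** |
| $\mathcal{ELIF}$ to Horn-$\mathcal{SHIF}$ | 2ExpTime | **2ExpTime** | **2ExpTime** |

Under the usual complexity assumptions, the full signature thus separates the two problems. The ExpSpace bound rests on a new structural property: with the full signature, non-rewritability is already visible at single exponential depth. The entries for $\mathcal{ELF}$ and $\mathcal{ELHF}$ contradict the ExpTime bound of [BHLW], and we locate the error in Section 3.

**Related work.** For atomic queries (AQs), Bienvenu, Lutz and Wolter [2012; 2013] showed that FO-rewritability in $\mathcal{EL}$ with the full signature is PSpace-complete. We use their lower bound, and our PSpace algorithm extends their idea of path-shaped witnesses. If two OMQs with the full signature share their TBox, containment reduces to query evaluation [Barceló et al., 2019]. Like [BHLW], we allow different TBoxes.

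Later work treats guarded rules [Barceló et al., 2018], non-Horn DLs [Feier et al., 2019], single-rule monadic Datalog [Kikot et al., 2021] and finer classifications for $\mathcal{EL}$ [Lutz and Sabellek, 2022]. To our knowledge, none of it determines the complexity of the problems above. The Datalog counterpart of the full signature is uniform boundedness, where reductions must also cope with computations that start in an arbitrary state [Hillebrand et al., 1995].

## 2 Preliminaries and Basic Observations

A *role* is a role name $r$ or its inverse $r^-$. $\mathcal{ELI}$-concepts are built from $\top$ and concept names using $C\sqcap D$ and $\exists\rho.C$, with $\rho$ a role. An $\mathcal{ELI}$ TBox is a finite set of concept inclusions (CIs) $C\sqsubseteq D$. The letters $\mathcal H$ and $\mathcal F$ add role inclusions and assertions $\mathsf{func}(\rho)$, and $\bot$ adds CIs $C\sqsubseteq\bot$. Without $\mathcal I$, inverse roles are disallowed.

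We take the syntax of Horn-$\mathcal{SHIF}$ from [BHLW]. Its CIs have the form $L\sqsubseteq R$, where
$$
\begin{aligned}
L&::=\top\mid\bot\mid A\mid L\sqcap L\mid L\sqcup L\mid\exists\rho.L,\\
R&::=\top\mid\bot\mid A\mid\neg A\mid R\sqcap R\mid\neg L\sqcup R\mid\exists\rho.R\mid\forall\rho.R .
\end{aligned}
$$
Horn-$\mathcal{ALCI}$ has only such CIs. Horn-$\mathcal{SHIF}$ adds role inclusions, functionality and transitivity. As in [BHLW], functional roles do not occur on the right of role inclusions, and roles with a transitive subrole do not occur in queries.

An *ABox* is a finite set of assertions $A(a)$ and $r(a,b)$, the latter also written $r^-(b,a)$. Individuals are interpreted as themselves (*standard names*), so a consistent ABox respects all functionality assertions. We write $\mathcal A+\alpha$ and $\mathcal A-\alpha$ for adding and removing an assertion, and $\mathcal A|_S$ for the restriction to the individuals in $S$. Distance and connectedness refer to the undirected graph of role assertions.

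For $Q=(\mathcal T,\Sigma,q)$, we write $\mathcal A\models Q(\bar a)$ if $q(\bar a)$ holds in all models of $\mathcal T$ and $\mathcal A$. The OMQ $Q$ is *FO-rewritable* if some FO formula defines these answers on all $\Sigma$-ABoxes consistent with $\mathcal T$. We write $Q_1\subseteq Q_2$ if every answer to $Q_1$ is an answer to $Q_2$ on all $\Sigma$-ABoxes consistent with both TBoxes. The language $(\mathcal L,\mathrm{CQ})$ consists of the OMQs with an $\mathcal L$ TBox and a CQ.

An OMQ is *full* if $\Sigma$ contains all concept and role names. Assertions whose symbol occurs neither in $\mathcal T$ nor in $q$ contribute only their individuals. They can be replaced by assertions with one spare concept name, so results for finite signatures apply to full OMQs.

Call $Q$ *bounded* if there is a $k$ such that, whenever $\mathcal A\models Q(\bar a)$ for a consistent $\Sigma$-ABox $\mathcal A$, some subset of at most $k$ assertions already entails $Q(\bar a)$. The following equivalence is known.

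**Proposition 1.** *An OMQ from (Horn-$\mathcal{SHIF}$, CQ) is FO-rewritable iff it is bounded.*

A TBox is in *normal form* if its CIs have the forms $\top\sqsubseteq X$, $X\sqsubseteq\bot$, $X\sqcap Y\sqsubseteq Z$, $X\sqsubseteq\exists\rho.Y$ and $\exists\rho.Y\sqsubseteq X$, with $X,Y,Z$ concept names. Normalization needs care in our setting because the new names become available to the data. Call a full OMQ *simple* if $\mathcal T$ is an $\mathcal{ELIH}_\bot$ TBox in normal form, $q$ is Boolean and connected, and $\mathcal T\not\models q$.

**Proposition 2.** *Let $\mathcal L\in\{\mathcal{ELH}_\bot,\mathcal{ELIH}_\bot\}$. Boundedness of full OMQs from $(\mathcal L,\mathrm{CQ})$ is decidable in polynomial time with oracles for consistency, CQ entailment and boundedness of simple OMQs in $\mathcal L$.*

Consistency, subsumption and CQ entailment are in ExpTime for $\mathcal{ELIH}_\bot$ [Eiter et al., 2008] and in PSpace for $\mathcal{ELH}_\bot$ [Krötzsch et al., 2007]. For our upper bounds it thus suffices to consider simple OMQs.

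## 3 Main Results

**Theorem 3.** *FO-rewritability of full OMQs from $(\mathcal L,\mathrm{CQ})$ is*

1. *PSpace-complete if $\mathcal L$ is between $\mathcal{EL}$ and $\mathcal{ELH}_\bot$;*
2. *ExpSpace-complete if $\mathcal L$ is between $\mathcal{ELI}$ and $\mathcal{ELIH}_\bot$;*
3. *2ExpTime-complete if $\mathcal L$ is contained in Horn-$\mathcal{SHIF}$ and contains $\mathcal{ELHF}$, $\mathcal{ELIF}$, or Horn-$\mathcal{ALCI}$ with the nested syntax of Section 2.*

**Theorem 4.**

1. *Let $\mathcal L$ be contained in Horn-$\mathcal{SHIF}$ and contain $\mathcal{ELI}$ or $\mathcal{ELF}$. Then containment in $(\mathcal L,\mathrm{CQ})$ is 2ExpTime-complete, already for full OMQs. So is FO-rewritability when the signature is part of the input.*
2. *Containment of full OMQs is ExpTime-complete for every OMQ language between $(\mathcal{EL},\mathrm{AQ})$ and $(\mathcal{ELH}_\bot,\mathrm{CQ})$.*

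By the time hierarchy theorem, the ExpTime bound stated in [BHLW] for $(\mathcal{ELHF}_\bot,\mathrm{CQ})$ cannot hold. Its proof assumes that, without inverse roles, it suffices to consider ABoxes consisting of a core and of trees whose edges point away from the core. Functionality breaks this assumption.

**Example 5.** Let $\mathcal T=\{A\sqsubseteq\exists r.A,\ \mathsf{func}(r)\}$ and $q=A(x)$. On consistent ABoxes, the answers are the individuals reachable along $r$ from an asserted instance of $A$. Hence the OMQ is not FO-rewritable. Yet trees that point away from the core have no influence on answers in the core. The directed version of the criterion in [BHLW, Theorem 9] therefore declares the OMQ rewritable.

We use three results from [BHLW, Theorem 5] that this problem does not affect:

- both problems are in 2ExpTime for (Horn-$\mathcal{SHIF}$, CQ);
- FO-rewritable OMQs in that language can be rewritten into unions of CQs (UCQs);
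- containment is ExpTime-complete between $(\mathcal{EL},\mathrm{AQ})$ and $(\mathcal{ELH}_\bot,\mathrm{CQ})$.

## 4 Semantic Characterization

Fix a simple OMQ $Q$ with TBox $\mathcal T$ and CQ $q$. Since $q$ is connected and $\mathcal T\not\models q$, isolated individuals without assertions do not affect entailment. We allow them in ABoxes and ignore symbols outside $\mathcal T$ and $q$. Let $m\ge1$ bound both the number of concept names and the number of roles. Let $n$ be the maximum of 2 and the number of variables of $q$. Put
$$N=(m^2\,2^{4m})^n+n,\qquad R=(m+2)N+n,\qquad d=2R+4 .$$
These numbers are single exponential in $|Q|$.

A *type* is a set of concept names, and $\mathrm{tp}_{\mathcal A}(a)=\{X\mid X(a)\in\mathcal A\}$. Let $\mathrm{cl}(t)$ be the set of names that subsume the conjunction of $t$ under $\mathcal T$. Write $Y\to_\rho X$ if $\mathcal T$ contains $\exists\sigma.Y\sqsubseteq X$ for some $\sigma$ such that its role inclusions imply $\rho\sqsubseteq\sigma$. There are two kinds of inference steps:

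- a *local step* adds $X(a)$ for some $X\in\mathrm{cl}(\mathrm{tp}_{\mathcal A}(a))$;
- an *edge step* adds $X(a)$ when $\rho(a,b),Y(b)\in\mathcal A$ and $Y\to_\rho X$.

An ABox is *complete* if all its types are satisfiable and no step adds anything. Exhaustive application of steps turns a consistent ABox $\mathcal A$ into its least complete superset $\mathcal A^c$, which has the same models together with $\mathcal T$. A set of individuals is *small* if it is connected and has at most $n$ elements.

**Lemma 6.** *A complete ABox $\mathcal A$ is consistent, and it entails $Q$ iff $\mathcal A|_S$ does for some small $S$. A consistent ABox that is minimal with $\mathcal A\models Q$ is connected.*

Following [BHLW], a *pseudo tree* consists of an arbitrary ABox on at most $n$ *core* individuals and of disjoint trees of outdegree at most $m$ rooted at them. Each parent is linked to each of its children by one role assertion. The *level* of an individual is its distance from the core, and the *depth* is the largest level. An assertion $\alpha\in\mathcal A$ is *necessary* if $\mathcal A\models Q$ and $\mathcal A-\alpha\not\models Q$.

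**Theorem 7.** *A simple OMQ is unbounded iff some consistent pseudo tree of depth $d$ has a necessary assertion that mentions a core individual and a necessary assertion that mentions an individual of level $d$.*

For Boolean queries and arbitrary signatures, the corresponding threshold in [BHLW, Theorem 11] is double exponential. To obtain the smaller bound, we enrich the ABox with derived assertions for as long as two given assertions remain necessary. This is possible because the signature is full. Every further nearby consequence of one of the two assertions can then replace it. We can therefore follow derivations along a path, and paths can be pumped at single exponential length.

Without inverse roles, the entire witness can be made path-shaped. A *tailed ABox of length $L\geq1$* consists of

- a *head*, which is an ABox on at most $2n+1$ individuals, one of them called $c_0$;
- further individuals $c_1,\dots,c_L$ with arbitrary concept assertions;
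- assertions $r_i(c_{i-1},c_i)$ for $1\le i\le L$, with $r_i$ a role name.

Its *tail* is its restriction to $c_1,\dots,c_L$. It is *critical* if it is consistent, some concept assertion on $c_L$ is necessary, and the tail does not entail $Q$.

**Theorem 8.** *A simple OMQ with an $\mathcal{ELH}_\bot$ TBox is unbounded iff there are critical tailed ABoxes of arbitrarily large length.*

## 5 Constructing Decision Procedures

We now prove the upper bounds in Points 1 and 2 of Theorem 3.

**Proposition 9.** *Boundedness of simple OMQs is in ExpSpace.*

*Proof.* We search for a pseudo tree $\mathcal A$ with assertions $\alpha,\gamma$ as in Theorem 7. As a certificate, give each individual three types. Let $\mathcal M_1,\mathcal M_2,\mathcal M_3$ be the ABoxes with these types and with the role assertions of $\mathcal A-\alpha$, $\mathcal A-\gamma$ and $\mathcal A$, respectively. Give each concept assertion of $\mathcal M_3$ a rank. We require that

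1. the $\mathcal M_i$ are complete and contain $\mathcal A-\alpha$, $\mathcal A-\gamma$ and $\mathcal A$, respectively;
2. each assertion in $\mathcal M_3\setminus\mathcal A$ follows by one step whose concept premises have smaller rank;
3. no restriction of $\mathcal M_1$ or $\mathcal M_2$ to a small set entails $Q$;
4. some restriction of $\mathcal M_3$ to a small set does.

Conditions 1 and 2 force $\mathcal M_3=\mathcal A^c$. By Lemma 6, a certificate exists iff $\mathcal A$ is consistent and $\alpha,\gamma$ are necessary. There are at most $n(m+1)^d$ individuals, so ranks have exponentially many bits. We mark paths from the core to $\alpha$, to $\gamma$ and to the set in Condition 4, which makes all requirements local.

An alternating machine first guesses levels $0,\dots,n$. It checks the requirements for the core and for the small sets that meet the core. It then descends along a universally chosen branch. At an individual $a$ of level $i$, it guesses the descendants of $a$ of level $i+n$, provided that $i+n\le d$. It then checks the requirements for $a$ and for the small sets whose topmost element is $a$.

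Each individual is guessed at exactly one point of the computation tree, so the guesses on different branches form a single pseudo tree. There are at most $d+1$ rounds, each of exponential duration. Finally, AExpTime = ExpSpace [Chandra et al., 1981]. ∎

**Proposition 10.** *Boundedness of simple OMQs with $\mathcal{ELH}_\bot$ TBoxes is in PSpace.*

*Proof.* Encode a tailed ABox $\mathcal A$ with a designated concept assertion $\alpha$ on $c_L$ as a word. It has one letter for each of $c_L,\dots,c_1$ and a last letter for the head. Edge steps lead only from the target of a role assertion to its source. A word automaton can thus compute the types of each $c_i$ in the completions of $\mathcal A$ and of $\mathcal A-\alpha$. The former are also its types in the completion of the tail.

The automaton stores the last $n$ roles and pairs of types. It checks that the larger types are satisfiable and that the stored path, with the larger types, does not entail $Q$. On the last letter, it joins the stored path to the head. The result must be consistent and entail $Q$ with the larger types, and it must not entail $Q$ with the smaller ones. By Lemma 6, the automaton accepts exactly the encodings of critical tailed ABoxes in which $\alpha$ is necessary.

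States and letters have polynomial size, and transitions are computable in polynomial space. By Theorem 8, $Q$ is unbounded iff some state lies both on an accepting path and on a cycle. This can be tested in nondeterministic polynomial space. ∎

## 6 Lower Bounds

The lower bound in Point 1 of Theorem 3 already holds for AQs [Bienvenu et al., 2012]. Point 2 of Theorem 4 follows by a direct reduction from arbitrary signatures (Appendix C.5). The remaining lower bounds come from one construction.

**Theorem 11.** *For OMQs based on CQs,*

1. *FO-rewritability of full OMQs is ExpSpace-hard in $\mathcal{ELI}$, and 2ExpTime-hard in $\mathcal{ELHF}$, $\mathcal{ELIF}$ and Horn-$\mathcal{ALCI}$;*
2. *containment of full OMQs, and FO-rewritability with a signature as input, are 2ExpTime-hard in $\mathcal{ELI}$ and in $\mathcal{ELF}$.*

Three ingredients come from [BHLW]. The ABox represents an alternating computation, each step stores two tapes, and a CI $\exists s.Z\sqsubseteq Z$ turns acceptance into unboundedness. The idea of comparing tape cells bit by bit with one CQ is due to Lutz [2008], and the use of functionality to simulate universal restrictions appears in [Baader et al., 2005].

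Our CQ works on trees whose edge to the parent is functional. The main new difficulty is that the data can assert intermediate results of the verification. We overcome it in three ways:

- With functionality, a single token traverses the tree, in an order that bounds the length of every partial traversal.
- In $\mathcal{ELI}$, an asserted intermediate result itself yields $Z$, which makes the recursion on $s$ redundant.
- In Horn-$\mathcal{ALCI}$, intermediate results are stored at anonymous elements, which the data cannot access.

## 7 Conclusion

With the full signature, FO-rewritability of CQs drops to PSpace for $\mathcal{EL}$ and to ExpSpace for $\mathcal{ELI}$, while containment becomes no easier. Among the extensions of $\mathcal{EL}$ by $\mathcal I$, $\mathcal H$, $\mathcal F$ and $\bot$, we have not determined the complexity of FO-rewritability of full OMQs for $\mathcal{ELF}$ and $\mathcal{ELF}_\bot$. We conjecture ExpSpace-completeness. We have also not classified the restriction to rooted CQs, since the queries in Theorem 11 are Boolean.

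# Appendix

## A Proofs for Section 2

We use the standard fact that, in $\mathcal{ELIH}_\bot$, a homomorphism from $\mathcal A$ to $\mathcal B$ preserves answers, and that $\mathcal A$ is then consistent if $\mathcal B$ is.

**Proof of Proposition 1.** If $Q$ is FO-rewritable, it has a UCQ-rewriting [BHLW, Theorem 5]. The image of a matching disjunct, together with one assertion for each answer individual, is a subset of bounded size that entails the answer.

Conversely, up to isomorphism there are finitely many pairs of a consistent ABox with at most $k$ assertions and an answer on it. An FO formula can say that one of these pairs embeds injectively into the input. For full OMQs, atoms with the spare name are replaced by $x=x$. ∎

**Proof of Proposition 2.** *Normal form.* Introduce a name $X_C$ for each subconcept $C$ of $\mathcal T$, where $X_A=A$ for concept names. Let $\mathcal T'$ contain $\top\sqsubseteq X_\top$, $X_{C\sqcap D}\equiv X_C\sqcap X_D$, $X_{\exists\rho.C}\equiv\exists\rho.X_C$, the role inclusions of $\mathcal T$, and its CIs with each side $C\ne\bot$ replaced by $X_C$. This TBox can be written in normal form. It is a definitional extension of $\mathcal T$, so boundedness under $\mathcal T'$ implies boundedness under $\mathcal T$.

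Conversely, *expand* an ABox $\mathcal A'$ by replacing each $X_C(a)$ with a tree-shaped ABox that represents $C$ at $a$, using the spare name for $\top$. The ABox $\mathcal A'$ under $\mathcal T'$ and its expansion under $\mathcal T$ agree on consistency and on answers over the individuals of $\mathcal A'$. Any $k$ assertions of the expansion lie in the expansion of at most $k$ assertions of $\mathcal A'$. Hence boundedness transfers to $\mathcal T'$.

The next two steps adapt [BHLW, Lemma 12 and Theorem 4].

*Boolean queries.* For each answer variable $x_i$, add an atom $G_i(x_i)$ with $G_i$ fresh and quantify $x_i$. The new query is entailed iff the old one has an answer $\bar a$ with all $G_i(a_i)$ asserted. So one is bounded iff the other is.

*Connected queries.* If $q$, viewed as an ABox, is inconsistent, then no consistent ABox entails $q$ and the OMQ is bounded. Otherwise, while there are several components, delete any component that is entailed by the ABox formed by the others. This preserves equivalence under $\mathcal T$.

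The resulting query is bounded iff each of its components $q_j$ is. The "if" direction is clear. For "only if", assume there are several components, and let $\mathcal B$ be the ABox formed by those other than $q_j$. If a consistent $\mathcal A$ entails $q_j$, then the disjoint union $\mathcal A\uplus\mathcal B$ is consistent and entails $q$. A subset of bounded size therefore entails $q_j$. Since $q_j$ is connected and not entailed by $\mathcal B$, the part of that subset inside $\mathcal A$ entails $q_j$.

Finally, a component with $\mathcal T\models q_j$ is trivially bounded. ∎

## B Proofs for Section 4

### B.1 Locality and Unraveling

**Proof of Lemma 6.** Close the role assertions of $\mathcal A$ under the role inclusions. Attach to each individual $a$ the tree-shaped universal model of $\mathcal T$ and $\mathrm{tp}_{\mathcal A}(a)$. By completeness, the result is a universal model of $\mathcal T$ and $\mathcal A$. The individuals whose trees meet a match of $q$ form a small set $S$, and the match lies in the corresponding model for $\mathcal A|_S$. The last claim follows because completions are computed componentwise. ∎

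**Lemma 12.** *If a consistent ABox $\mathcal A$ entails $Q$, then so does a pseudo tree that maps homomorphically to $\mathcal A$. If $\mathcal T$ has no inverse roles, all its tree edges can be chosen to point from parent to child.*

*Proof.* Fix a sequence of steps that produces $\mathcal A^c$, each adding a new assertion. Define trees $U(a,i)$ by induction on $i$. The root is a copy of $a$ with type $\mathrm{tp}_{\mathcal A}(a)$. For each $j\le i$ such that step $j$ is an edge step adding an assertion on $a$ by means of $\rho(a,b)$, attach $U(b,j-1)$ by a $\rho$-edge.

The outdegree is at most $m$. By induction, $U(a,i)$ entails at its root all names that $a$ has after $i$ steps. Take a small $S$ with $\mathcal A^c|_S\models Q$, and attach to each individual of $\mathcal A|_S$ its final tree. Without inverse roles, every $\rho$ used is a role name. ∎

A connected subset of a pseudo tree is again a pseudo tree, whose core consists of its individuals of least level. Pseudo trees of bounded depth have bounded size.

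### B.2 Chains and Splits

Fix a consistent ABox $\mathcal A$, in which distances are measured unless stated otherwise. Below, $\mathcal B$ is a complete subset of $\mathcal A^c$ with the same individuals, and $\alpha,\gamma\in\mathcal A^c$.

A *chain* of length $L$ in $\mathcal B$ is a sequence $X_0(a_0),\dots,X_L(a_L)$ such that, for each $i\ge1$, there are
$$\rho_i(a_i,a_{i-1})\in\mathcal B\quad\text{and}\quad Y\in\mathrm{cl}\big(\mathrm{tp}_{\mathcal B}(a_{i-1})\cup\{X_{i-1}\}\big)\quad\text{with}\quad Y\to_{\rho_i}X_i .$$
Each member thus follows from $\mathcal B$ and the previous member.

Call $\alpha$ *quiet* in $\mathcal B$ if the assertions in $(\mathcal B+\alpha)^c\setminus\mathcal B$ mention only individuals of $\alpha$. If $\alpha$ is not quiet, then the following hold.

- **(Q1)** The set $(\mathcal B+\alpha)^c\setminus\mathcal B$ contains a concept assertion on an individual of $\alpha$. Take $\alpha$ itself or, if it is a role assertion, the result of an edge step along it.
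- **(Q2)** If $\alpha=X(a)$, then a chain of length one leads from $\alpha$ to an assertion outside $\mathcal B$. Otherwise, enlarging the type of $a$ to $\mathrm{cl}(\mathrm{tp}_{\mathcal B}(a)\cup\{X\})$ would give a complete ABox.

A *split* is a triple $(\mathcal B,\alpha,\gamma)$ such that $\mathcal B+\alpha+\gamma$ entails $Q$, but neither $\mathcal B+\alpha$ nor $\mathcal B+\gamma$ does.

**Lemma 13.** *Let $(\mathcal B,\alpha,\gamma)$ be a split. Suppose that a chain of length $N$ in $\mathcal B$ starts in $(\mathcal B+\alpha)^c$ and that $\mathcal B+X_N(a_N)+\gamma\models Q$. Then $Q$ is unbounded.*

*Proof.* Let $\mathcal M_1=(\mathcal B+\gamma)^c$, $\mathcal M_2=(\mathcal B+\alpha)^c$ and $\mathcal M_3=\mathcal A^c$. The whole chain lies in $\mathcal M_2$. For $1\le i\le N$, form a letter consisting of $\rho_i$, $X_i$ and the types of $a_i$ in $\mathcal B,\mathcal M_1,\mathcal M_2,\mathcal M_3$.

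There are at most $m^22^{4m}$ letters, so the resulting word has two equal factors of length $n$. Repeating the segment between their starting points gives arbitrarily long words $w$ with two properties. Every factor of $w$ of length at most $n$ occurs in the original word, and both words end in the same $n$ letters.

Let $w$ have length $L$. Take fresh individuals $c_1,\dots,c_{L-1}$ and put $c_L=a_N$. For $i\ge2$, add $\rho(c_i,c_{i-1})$, where $\rho$ is the role in the $i$-th letter. Let $\mathcal B^w$ be $\mathcal B$ extended with this path, each $c_i$ carrying the $\mathcal B$-type of its letter. Define $\mathcal M_j^w$ in the same way.

The restriction of $\mathcal M_j^w$ to a small set maps to $\mathcal M_j$ by a type-preserving homomorphism. If the set consists of fresh individuals, use an equal factor of the original word. Otherwise, use the common suffix on the path and the identity elsewhere. Since $n\ge2$, each $\mathcal M_j^w$ is therefore complete. By Lemma 6, neither $\mathcal M_1^w$ nor $\mathcal M_2^w$ entails $Q$.

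Let $\beta=X(c_1)$, with $X$ from the first letter, and let $\mathcal C=\mathcal B^w+\beta+\gamma$. It is consistent because $\mathcal C\subseteq\mathcal M_3^w$. The path carries a chain from $\beta$ to $X_N(a_N)$, so $\mathcal C\models Q$. Moreover, $\mathcal C-\beta\subseteq\mathcal M_1^w$ and $\mathcal C-\gamma\subseteq\mathcal M_2^w$. A minimal subset of $\mathcal C$ that entails $Q$ thus contains both $\beta$ and $\gamma$. Being connected, it contains all $L-1$ edges of the path. ∎

Call an individual *near* $\alpha$ if its distance from some individual of $\alpha$ is at most $N$.

**Lemma 14.** *Let $Q$ be bounded and $(\mathcal B,\alpha,\gamma)$ a split. Then there is a split $(\mathcal B',\alpha',\gamma)$ such that*

1. *$\mathcal B'$ is the completion of $\mathcal B$ together with some concept assertions on individuals near $\alpha$;*
2. *$\alpha'$ is quiet in $\mathcal B'$ and mentions only individuals near $\alpha$.*

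*Proof.* Let $F$ be the set of concept assertions in $(\mathcal B+\alpha)^c$ on individuals near $\alpha$. Choose a maximal $F_0\subseteq F$ with $(\mathcal B\cup F_0)+\gamma\not\models Q$, and put $\mathcal B'=(\mathcal B\cup F_0)^c$. Then $(\mathcal B'+\alpha)^c=(\mathcal B+\alpha)^c$, so $(\mathcal B',\alpha,\gamma)$ is a split.

For every $\beta\in F\setminus\mathcal B'$, the triple $(\mathcal B',\beta,\gamma)$ is also a split. Indeed, $\mathcal B'+\beta+\gamma\models Q$ by maximality, and $\mathcal B'+\beta\subseteq(\mathcal B+\alpha)^c$.

If $\alpha$ is quiet in $\mathcal B'$, take $\alpha'=\alpha$. Otherwise, start a chain in $\mathcal B'$ using (Q1), and extend it using (Q2) as long as its last member is not quiet. Its members of index at most $N$ lie in $F\setminus\mathcal B'$. By Lemma 13, it stops before reaching length $N$. Let $\alpha'$ be its last member. ∎

**Lemma 15.** *Let $\alpha,\gamma$ be necessary assertions of $\mathcal A$. Suppose that an individual $z$ has distance greater than $R$ from all individuals of $\alpha$ and $\gamma$, and that removing $z$ leaves $\alpha$ and $\gamma$ in different components. Then $Q$ is unbounded.*

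*Proof.* Assume that $Q$ is bounded. Start with the split $((\mathcal A-\alpha-\gamma)^c,\alpha,\gamma)$. Apply Lemma 14 a total of $m+2$ times, alternating between the two assertions. Each application moves one assertion by at most $N$. So both assertions, and the individuals near them that are used in the applications, stay in their components and at distance greater than $n$ from $z$.

The type of $z$ grows at most $m$ times. Hence some application other than the first leaves it unchanged. By symmetry and after renaming, this application leads from $(\mathcal B,\alpha,\gamma)$ to $(\mathcal B',\alpha,\gamma')$. Here $\gamma'$ is quiet in $\mathcal B'$, and $\alpha$ is quiet in $\mathcal B$ by the preceding application.

Let $V$ be the component of $\gamma$ after removing $z$. The ABox that takes its types from $\mathcal B'$ on $V$ and from $\mathcal B$ elsewhere is complete, because edges leave $V$ only to $z$. By Point 1 of Lemma 14, it equals $\mathcal B'$. Thus $\mathcal B'$ agrees with $\mathcal B$ outside $V$.

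Now let
$$\mathcal D=(\mathcal B+\alpha)^c\cup(\mathcal B'+\gamma')^c .$$
Outside $V$, it agrees with $(\mathcal B+\alpha)^c$. Outside the individuals of $\alpha$, it agrees with $(\mathcal B'+\gamma')^c$. No small set meets both $V$ and the individuals of $\alpha$. So on every small set, $\mathcal D$ agrees with a complete ABox that does not entail $Q$. It follows that $\mathcal D$ is complete and, by Lemma 6, does not entail $Q$. This contradicts $\mathcal B'+\alpha+\gamma'\subseteq\mathcal D$. ∎

### B.3 Proof of Theorem 7

For "if", let $z$ be the ancestor of level $R+2$ of the given individual of level $d$. The two assertions mention only levels at most $1$ and at least $2R+3$, respectively. Hence Lemma 15 applies.

For "only if", define the *height* of a subset of a pseudo tree as the difference between the largest and the least level that it mentions. For a pseudo tree $\mathcal A$ entailing $Q$, let $h(\mathcal A)$ be the least height of a subset that entails $Q$. If $h(\mathcal A)<d$ for all such consistent $\mathcal A$, then $Q$ is bounded by Lemmas 6 and 12. So choose $\mathcal A$ with $h(\mathcal A)\ge d$.

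Let $\mathcal A=\mathcal A_0\subseteq\dots\subseteq\mathcal A_e=\mathcal A^c$ arise by single steps. A derived assertion can be replaced by its premises, so $h(\mathcal A_i)\le h(\mathcal A_{i+1})+1$. By Lemma 6, $h(\mathcal A_e)<n$. Hence $h(\mathcal A_i)=d$ for some $i$.

Take a subset of $\mathcal A_i$ of height $d$ that entails $Q$, and shrink it to a minimal one that entails $Q$. The result is connected, still has height $d$, and consists of necessary assertions. It is the required pseudo tree. ∎

### B.4 Proof of Theorem 8

In a critical tailed ABox of length $L$, a minimal subset entailing $Q$ is connected and mentions both $c_L$ and an individual of the head. It has at least $L$ assertions, which proves "if".

Now let $Q$ be unbounded. By Lemmas 6 and 12, there are consistent pseudo trees $\mathcal A$ of arbitrarily large depth $e>n$ that are minimal with $\mathcal A\models Q$ and whose tree edges point from parent to child. Outside the core, edge steps lead only from child to parent. So the non-core part of $\mathcal A^c$ is the completion of the non-core part of $\mathcal A$. By minimality, it does not entail $Q$. Consequently:

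$(\ast)$ Every small $S$ with $\mathcal A^c|_S\models Q$ meets the core, and so contains only levels less than $n$.

Let $\alpha\in\mathcal A$ mention level $e$. Choose a maximal $\mathcal M$ with $\mathcal A-\alpha\subseteq\mathcal M\subseteq\mathcal A^c$ and $\mathcal M\not\models Q$. It is complete, and $\mathcal M+\beta\models Q$ for every $\beta\in\mathcal A^c\setminus\mathcal M$. If such a $\beta$ is quiet in $\mathcal M$, then a small set witnessing $(\mathcal M+\beta)^c\models Q$ contains an individual of $\beta$. By $(\ast)$, that individual has level less than $n$. In particular, $\alpha$ is not quiet.

Using (Q1) and (Q2), build a chain in $\mathcal M$ of assertions from $\mathcal A^c\setminus\mathcal M$, starting at an individual of $\alpha$. Stop at the first member $\beta=X(c)$ that is quiet or lies in the core. Each step moves to the parent, so the length is at least $e-n$.

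Let $K$ consist of the core and $c$. In both stopping cases, $(\mathcal M+\beta)^c$ differs from $\mathcal M$ only on $K$. Since $\mathcal M$ is complete, the new assertions are derived by steps within $K$. Choose a small $S$ with $(\mathcal M+\beta)^c|_S\models Q$. Then $\mathcal M|_{K\cup S}+\beta\models Q$.

Use $\mathcal M|_{K\cup S}$ as the head, with $c_0=c$. Attach a fresh copy of the chain's path, with the types from $\mathcal M$, and add the copy $\alpha'$ of the chain's first member. This tailed ABox entails $\beta$ and hence $Q$. It maps homomorphically to $\mathcal A^c$, and without $\alpha'$ it maps to $\mathcal M$. Its tail maps to the non-core part of $\mathcal A^c$. It is therefore critical. ∎

## C Proofs for Section 6

### C.1 Tree Specifications

A *specification* consists of

- a set $P=\{B_1,\dots,B_\ell\}$ of *bits*, including $\mathsf{Root},\mathsf{Leaf},\mathsf{Right},\mathsf{Old},\mathsf{New}$;
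- a set $J\subseteq P$ that contains none of these five;
- a number $k\geq1$, given in unary;
- a CNF $\varphi$ over a *child* copy and a *parent* copy of $P$, in which each clause mentions a parent bit.

A *labelled tree* is a finite nonempty prefix-closed set $t\subseteq\{0,1\}^*$ with a valuation of $P$ at each node. A *clash* consists of a $\mathsf{New}$ node $x$ and an $\mathsf{Old}$ node $y$ with the same $k$-th ancestor, such that both have a $\mathsf{Leaf}$ child and every bit of $J$ holds at $x$ or at $y$. The tree is *legal* if

- its root satisfies $\mathsf{Root}\wedge\neg\mathsf{Leaf}$;
- $\mathsf{Right}$ is false at all nodes $u0$ and true at all nodes $u1$;
- every pair of child and parent satisfies $\varphi$;
- there is no clash.

A node is *finished* if it satisfies $\mathsf{Leaf}$ or has two finished children. A *solution* is a legal tree with a finished root. A *fragment* is a legal tree in which $u1$ exists and is finished whenever $u0$ exists.

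**Lemma 16.** *Let $L\in$ 2ExpTime. From a word $w$, one can compute in polynomial time a specification such that*

- **(a)** *there is a solution iff $w\in L$;*
- **(b)** *there are only finitely many fragments;*
- **(c)** *$\varphi$ admits no child of a $\mathsf{Leaf}$ node. In a solution, every $\mathsf{Old}$ or $\mathsf{New}$ node has a $\mathsf{Leaf}$ child, and no node is both $\mathsf{Old}$ and $\mathsf{New}$.*

*If $L\in$ ExpSpace, one can also achieve that*

- **(b′)** *there are only finitely many legal trees.*

*Proof.* By [Chandra et al., 1981], $L$ is decided by an alternating machine that uses $2^n$ cells, with $n$ polynomial in $|w|$, and halts on all computation paths. We may assume that it has two transition functions $\delta_0,\delta_1$ and a non-halting initial state $s_0$.

Nodes carry the following records. Here $s$ is a state, $h$ is a head position in binary, $i$ is a flag for the initial configuration, and Greek letters denote tape symbols.

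- $\mathrm{conf}(s,h,i)$ satisfies $\mathsf{Leaf}$ iff $s$ is accepting. If $s$ is halting, no children are admitted. Otherwise, its children have the form $\mathrm{step}(s,h,i,\sigma,e)$ with $e\in\{0,1\}$. For universal $s$, the left child has $e=0$ and the right child has $e=1$.
- $\mathrm{step}(s,h,i,\sigma,e)$, where $\delta_e(s,\sigma)=(s',\sigma',\Delta)$, has left child $\mathrm{conf}(s',h+\Delta,0)$ and right child $\mathrm{mem}(h,i,\sigma,\sigma',\varepsilon)$.
- $\mathrm{mem}(h,i,\sigma,\sigma',v)$ with $|v|<n$ has as left and right child the same record with $v0$ and $v1$.
- For $|v|=n$, this record also contains symbols $\tau,\tau'$. They equal $\sigma,\sigma'$ if $v=h$, and otherwise they equal each other. If $i=1$, then $\tau$ is the initial content of cell $v$. The left child is $\mathrm{old}(v,\tau)$ and the right child is $\mathrm{pad}_1(v,\tau')$.
- The children of $\mathrm{pad}_1(v,\tau')$ are $\mathrm{pad}_2(v,\tau')$, and their children are $\mathrm{new}(v,\tau')$.
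- The children of $\mathrm{old}$ and $\mathrm{new}$ records are $\mathrm{end}$, which satisfies $\mathsf{Leaf}$ and admits no children.

No other record satisfies $\mathsf{Leaf}$. The bit $\mathsf{Root}$ marks exactly $\mathrm{conf}(s_0,0,1)$, and $\mathsf{Old},\mathsf{New}$ mark the records of those names. The set $J$ contains bits $A_j^b$ for $1\le j\le n$ and $b\in\{0,1\}$, and a bit $D_\eta$ for each tape symbol. In $\mathrm{new}(v,\tau)$, the bit $A_j^b$ holds iff $v_j=b$. In $\mathrm{old}(v,\tau)$, it holds iff $v_j\ne b$. In both, $D_\eta$ holds iff $\eta\ne\tau$. Thus a new and an old record together cover $J$ iff they have the same address and different symbols.

A circuit of polynomial size checks that two bit strings encode well-formed records related as child and parent. We convert it into $\varphi$, storing the gate values as extra bits of the child. A clause without parent bits is split into two clauses using an arbitrary parent bit. Put $k=n+4$. Then (c) is clear.

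A step node whose right child is finished has one old and one new symbol for each address, which form its *old tape* and *new tape*. Its old nodes lie $n+2$ levels below it, and its new nodes lie $n+4$ levels below it. Consecutive step nodes are two levels apart. For such nodes, absence of clashes therefore says exactly that the new tape of each step is the old tape of the next.

By induction, an initial sequence of step nodes on a branch, all with finished right children, describes a computation on $w$. In a fragment, this applies to all step nodes of a branch except possibly the last. Since the machine always halts, the depth of fragments is bounded, which gives (b). In a solution all nodes are finished, so it describes an accepting computation tree. Conversely, such a computation tree yields a solution if each existential move is used for both children. This gives (a).

If $L\in$ ExpSpace = AExpTime, we may assume that all paths halt within $2^n$ steps. We then add to the records a binary depth counter with maximum $2^{n+1}+k$, which gives (b′). ∎

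### C.2 The Query

Fix a specification from Lemma 16. For each bit $B$, we use concept names $B$ and $\overline B$. A labelled tree $t$ becomes an ABox $\mathcal A_t$ that has a $p$-edge from each child to its parent and that labels each node with $B$ or $\overline B$ according to its valuation.

Let $W$ be the conjunction of all names in $J$ and of $\exists p^k.\top$, which abbreviates $k$ nested restrictions. Write $x\sim y$ for $\exists z\,(r(z,x)\wedge r(z,y))$, and $x\approx y$ for $\exists z\,(p^k(x,z)\wedge p^k(y,z))$. The Boolean CQ is
$$
q=\exists x,y\ \Big(\mathsf{New}(x)\wedge\mathsf{Old}(y)\wedge x\approx y\wedge\bigwedge_{B\in J}\psi_B(x,y)\Big),
$$
where
$$
\psi_B(x,y)=\exists u,v,v',u'\ \big(x\sim u\approx v\sim v'\approx u'\sim y\ \wedge\ B(u)\wedge B(u')\big).
$$
The concept $C_q=\exists r.(\mathsf{New}\sqcap\mathsf{Old}\sqcap W)$ makes $q$ true: map all the variables $x,y,u,v,v',u'$ to the $r$-successor.

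Let $\mathcal G$ be either of
$$
\mathcal G_H=\{p\sqsubseteq r,\ \ \mathsf{Leaf}\sqsubseteq\exists r.W\},\qquad
\mathcal G_I=\{\exists p^-.\mathsf{Leaf}\sqsubseteq\exists r^-.\exists r.W\}.
$$
Both give each $p$-successor $a$ of a $\mathsf{Leaf}$ individual a fresh instance $a^*$ of $W$ with $a\sim a^*$ and $a\sim a$. We call $a^*$ a *twin* of $a$.

Let $\mathcal E$ contain $B\sqcap\overline B\sqsubseteq C_q$ for each bit, and $C\sqcap\exists p.C'\sqsubseteq C_q$ for each clause of $\varphi$. Here $C$ and $C'$ are the conjunctions of the names that falsify the child literals and the parent literals of the clause. Put $\mathcal T_0=\mathcal G\cup\mathcal E$. An ABox is *clean* if it does not entail $q$ under $\mathcal T_0$. In a clean ABox, no left-hand side of $\mathcal E$ holds.

**Lemma 17.**

1. *The full OMQ given by $\mathcal T_0$ and $q$ is bounded.*
2. *If $\mathcal A_t$ maps homomorphically to a clean ABox, then $t$ satisfies $\varphi$ on all edges and has no clash.*
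3. *If $t$ is a solution, then $\mathcal A_t$ is clean.*

*Proof.* (1) If a left-hand side of $\mathcal E$ holds in $\mathcal A$, then boundedly many assertions entail $q$. Otherwise, apply the CI of $\mathcal G$ once wherever possible and close under the role inclusion, if present. Individuals receive no new names or $p$-edges. Fresh elements carry no overlined names, and their $p$-successors carry no names at all. Since each clause mentions a parent bit, the result satisfies $\mathcal E$, and it is a universal model. Each of its facts depends on at most two assertions, so every match depends on boundedly many.

(2) The claim about $\varphi$ follows from $\mathcal E$. Suppose that $a,b$ are the images of a clash, and map $x,y$ to $a,b$. If $B(a)$ holds, satisfy $\psi_B$ by $(u,v,v',u')=(a,b,b^*,b^*)$. If $B(b)$ holds, use $(a^*,a^*,a,b)$. Thus $q$ is entailed, a contradiction.

(3) No left-hand side of $\mathcal E$ holds in $\mathcal A_t$. Consider a match of $q$ in the model from (1). It maps $x,y$ to nodes of $t$ with the same $k$-th ancestor. By (c), these nodes are distinct and have $\mathsf{Leaf}$ children. As there is no clash, some $B\in J$ holds at neither.

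The only elements $\sim$-related to a node are that node and its twins. In $\psi_B$, therefore, $u$ is a twin of $x$ and $u'$ is a twin of $y$. Each twin has a private $p$-path, so $v=u$ and $v'=u'$. But twins of distinct nodes have no common $r$-predecessor, contradicting $v\sim v'$. ∎

### C.3 Three Verifiers

Write $\mathsf{Start}$ for $\mathsf{Root}\sqcap\overline{\mathsf{Leaf}}$. The concept names introduced below, except for $Z$, are called *auxiliary*. The TBoxes $\mathcal V_1$ and $\mathcal V_2$ both contain, for $1\le j\le\ell$,
$$
\begin{gathered}
\exists s.Z\sqsubseteq Z,\qquad \mathsf{Out}_\ell\sqcap\mathsf{Start}\sqsubseteq\mathsf{Acc},\\
\mathsf{Out}_{j-1}\sqcap B_j\sqsubseteq\mathsf{Out}_j,\qquad
\mathsf{Out}_{j-1}\sqcap\overline{B_j}\sqsubseteq\mathsf{Out}_j .
\end{gathered}
$$

The $\mathcal{ELF}$ TBox $\mathcal V_1$ further contains $\mathsf{func}(p)$ and
$$
\begin{aligned}
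Z\sqcap\mathsf{Start}&\sqsubseteq\mathsf{In}, &
\mathsf{In}\sqcap\mathsf{Leaf}&\sqsubseteq\mathsf{Out}_0,\\
\overline{\mathsf{Right}}\sqcap\exists p.\mathsf{In}&\sqsubseteq\mathsf{In}, &
\mathsf{Out}_\ell\sqcap\overline{\mathsf{Right}}\sqcap\exists p.\top&\sqsubseteq\exists p.\mathsf{Mid},\\
\mathsf{Right}\sqcap\exists p.\mathsf{Mid}&\sqsubseteq\mathsf{In}, &
\mathsf{Out}_\ell\sqcap\mathsf{Right}\sqcap\exists p.\top&\sqsubseteq\exists p.\mathsf{Out}_0 .
\end{aligned}
$$
By functionality, the existential restrictions on the right only pass a name to the existing $p$-successor.

The $\mathcal{ELI}$ TBox $\mathcal V_2$ further contains, for $0\le j\le\ell$,
$$
\begin{gathered}
\exists p.Z\sqsubseteq Z,\qquad\exists p^-.Z\sqsubseteq Z,\qquad\mathsf{Out}_j\sqsubseteq Z,\qquad Z\sqcap\mathsf{Leaf}\sqsubseteq\mathsf{Out}_0,\\
\exists p^-.(\mathsf{Out}_\ell\sqcap\overline{\mathsf{Right}})\sqcap\exists p^-.(\mathsf{Out}_\ell\sqcap\mathsf{Right})\sqsubseteq\mathsf{Out}_0 .
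\end{gathered}
$$

The Horn-$\mathcal{ALCI}$ TBox $\mathcal V_3$ consists of $\exists s.Z\sqsubseteq Z$ and $\mathsf{Leaf}\sqcup\overline{\mathsf{Leaf}}\sqsubseteq\exists o.H$. Writing $[C]$ for $\exists o^-.C$ and $L\to R$ for $\neg L\sqcup R$, the concept $H$ is the conjunction of
$$
\begin{gathered}
[\mathsf{Leaf}]\to\mathsf{Out}_0,\qquad \mathsf{Done}_0\sqcap\mathsf{Done}_1\to\mathsf{Out}_0,\\
\mathsf{Out}_{j-1}\sqcap[B_j\sqcup\overline{B_j}]\to\mathsf{Out}_j\quad(1\le j\le\ell),\\
\mathsf{Out}_\ell\sqcap[\overline{\mathsf{Right}}]\to\forall o^-.\forall p.\forall o.\mathsf{Done}_0,\\
\mathsf{Out}_\ell\sqcap[\mathsf{Right}]\to\forall o^-.\forall p.\forall o.\mathsf{Done}_1,\\
\mathsf{Out}_\ell\sqcap[\mathsf{Start}\sqcap Z]\to\forall o^-.\mathsf{Acc}.
\end{gathered}
$$

A verifier $\mathcal V_i$ *accepts* $\mathcal A$ if $\mathcal A,\mathcal V_i\models\exists x\,\mathsf{Acc}(x)$. For a solution $t$, let $\mathcal A_t^j$ extend $\mathcal A_t$ with an $s$-path of length $j\geq1$ that starts at the root and has $Z$ asserted at its end.

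**Lemma 18.** *Let $i\in\{1,2,3\}$.*

1. *If $t$ is a solution, then $\mathcal V_i$ accepts $\mathcal A_t^j$, but no subset that lacks one of the $s$-edges.*
2. *Suppose there is no solution, and let $\mathcal A$ be clean, consistent with $\mathcal V_i$, and accepted by $\mathcal V_i$. Then $\mathcal A$ contains an assertion with an auxiliary name. If $i\ne2$ or (b′) holds, then $\mathcal V_i$ accepts a subset of $\mathcal A$ whose size is bounded independently of $\mathcal A$.*

*Proof.* (1) The name $Z$ reaches the root. By induction on subtrees, $\mathcal V_1$ derives $\mathsf{Out}_\ell(u)$ from $\mathsf{In}(u)$. The verifier $\mathcal V_2$ derives $Z$, and then $\mathsf{Out}_\ell$, at every node. The verifier $\mathcal V_3$ derives $\mathsf{Out}_\ell$ at the $o$-successor of every node. In each case, $\mathsf{Acc}$ follows at the root. If an $s$-edge is missing, then $Z$ reaches no node of $t$. The verifiers $\mathcal V_1,\mathcal V_2$ then derive no auxiliary name, and $\mathcal V_3$ does not derive $\mathsf{Acc}$.

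(2) If $\mathsf{Acc}$ is asserted, both claims are clear. So assume it is not.

*Case $i=1$.* Some $a$ satisfies $\mathsf{Start}$, and $\mathsf{Out}_\ell(a)$ is derivable. Each CI has at most one auxiliary premise. The auxiliary facts of a derivation thus form a sequence, whose first member is either asserted or obtained from $Z\sqcap\mathsf{Start}$.

Read this sequence backwards. We assign to each fact an address $u\in\{0,1\}^*$ and denote its individual by $g(u)$, beginning with $\mathsf{Out}_\ell$ at $\varepsilon$ and $g(\varepsilon)=a$. The possible moves are:

- from $\mathsf{Out}_j$ at $u$, with $j\ge1$, to $\mathsf{Out}_{j-1}$ at $u$;
- from $\mathsf{Out}_0$ at $u$ either to $\mathsf{In}$ at $u$, where $g(u)$ satisfies $\mathsf{Leaf}$, or to $\mathsf{Out}_\ell$ at $u1$, where $g(u1)$ is a $p$-predecessor of $g(u)$ satisfying $\mathsf{Right}$;
- from $\mathsf{Mid}$ at $u$ to $\mathsf{Out}_\ell$ at $u0$, where $g(u0)$ is a $p$-predecessor of $g(u)$ satisfying $\overline{\mathsf{Right}}$;
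- from $\mathsf{In}$ at $u1$ to $\mathsf{Mid}$ at $u$, and from $\mathsf{In}$ at $u0$ to $\mathsf{In}$ at $u$.

The last item uses that $p$ is functional and that no individual satisfies both $\mathsf{Right}$ and $\overline{\mathsf{Right}}$. We stop when we read $\mathsf{In}$ at an individual satisfying $\mathsf{Start}$, or when the sequence is exhausted. In particular, we never move above $\varepsilon$.

This is a depth-first traversal from right to left, so it reads each pair of name and address at most once. Let $t$ be the set of addresses at which $\mathsf{Out}_0$ is read. It is prefix-closed and contains all visited addresses except possibly one. For $u\in t$, the individual $g(u)$ carries exactly one of $B,\overline B$ for each bit. If $t$ is nonempty, it is thus a labelled tree, and it is legal by Lemma 17(2). By induction, $u$ is finished whenever $\mathsf{In}$ is read at $u$. Since $u0$ is visited only after $\mathsf{In}$ has been read at $u1$, the tree $t$ is a fragment.

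If we had stopped at $\mathsf{In}$ at an address $u$ with $g(u)$ satisfying $\mathsf{Start}$, then the subtree at $u$ would be a solution. So the whole sequence has been read, and its first member is asserted. Its length is at most $(\ell+3)(|t|+1)$, which is bounded by (b). The assertions that it uses, together with those for $\mathsf{Start}(a)$, form the required subset.

*Case $i=2$.* Unfold a derivation of $\mathsf{Out}_\ell(a)$, with $a$ satisfying $\mathsf{Start}$, into a binary tree, ignoring how the premises $Z$ are derived. At each address, follow $\mathsf{Out}_\ell,\mathsf{Out}_{\ell-1},\dots$ backwards. If this reaches an asserted fact, call the address *open* and stop there. Otherwise, $\mathsf{Out}_0$ comes either from $Z\sqcap\mathsf{Leaf}$ or from two $p$-predecessors, which become the children.

The addresses that are not open form a set $t$ that is empty or, by Lemma 17(2), a legal tree. If no address were open, $t$ would be a solution. Hence some $\mathsf{Out}_j$ is asserted at an individual of the unfolding.

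Let $\mathcal A'$ consist of the assertions used in the unfolding and those for $\mathsf{Start}(a)$. It is connected by $p$-edges and contains an $\mathsf{Out}_j$ assertion. So $\mathcal V_2$ derives $Z$ at all its individuals and accepts $\mathcal A'$. There are at most $2|t|+1$ addresses, so under (b′) the size of $\mathcal A'$ is bounded.

*Case $i=3$.* Give each individual $a$ satisfying $\mathsf{Leaf}$ or $\overline{\mathsf{Leaf}}$ a fresh $o$-successor $\hat a$. Add the least set of auxiliary facts that makes $H$ true at the fresh elements. The result is a universal model of $\mathcal V_3$ and $\mathcal A$. Auxiliary facts on individuals are never premises in this construction, and $a$ is the only $o$-predecessor of $\hat a$.

By induction, $\mathsf{Out}_\ell(\hat a)$ implies that a labelled tree with finished root and correct $\mathsf{Right}$ bits maps to $\mathcal A$, with its root mapped to $a$. By Lemma 17(2), deriving $\mathsf{Acc}$ would thus yield a solution. So $\mathcal A$ is not accepted, a contradiction. ∎

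### C.4 Proof of Theorem 11

Let $\mathcal T=\mathcal T_0\cup\mathcal V_i\cup\{\mathsf{Acc}\sqsubseteq C_q\}$. It does not use $\bot$, and new $p$-edges start only at fresh elements. So an ABox is consistent with $\mathcal T$ iff it respects the functionality assertions. For consistent $\mathcal A$,
$$
\mathcal A,\mathcal T\models q\quad\text{iff}\quad \mathcal A\text{ is not clean or }\mathcal V_i\text{ accepts }\mathcal A. \tag{$\dagger$}
$$
The "if" direction is clear. For "only if", let $\mathcal A$ be clean and not accepted, and take the union of its universal models under $\mathcal T_0$ and under $\mathcal V_i$. The verifier adds no facts over the symbols of $\mathcal T_0$ and $q$. The fresh elements of $\mathcal T_0$ carry only names from $J$ and are linked to individuals only by $r$, so they trigger no CI of $\mathcal V_i$. The union is therefore a model of $\mathcal T$ without a match of $q$.

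**FO-rewritability.** Suppose that there is a solution $t$. By Lemma 17(3), the ABoxes $\mathcal A_t^j$ and all their subsets are clean. By $(\dagger)$ and Lemma 18(1), they show that the OMQ given by $\mathcal T$ and $q$ is unbounded.

If there is no solution, then the full OMQ is bounded by $(\dagger)$ and Lemmas 17(1) and 18(2), where for $i=2$ we take $L\in$ ExpSpace and use (b′). Both complexity classes are closed under complement. Point 1 now follows from Proposition 1 with these choices:

| DL | $\mathcal G$ | Verifier | Hardness |
|---|---|---|---|
| $\mathcal{ELHF}$ | $\mathcal G_H$ | $\mathcal V_1$ | 2ExpTime |
| $\mathcal{ELIF}$ | $\mathcal G_I$ | $\mathcal V_1$ | 2ExpTime |
| $\mathcal{ELI}$ | $\mathcal G_I$ | $\mathcal V_2$ | ExpSpace |
| Horn-$\mathcal{ALCI}$ | $\mathcal G_I$ | $\mathcal V_3$ | 2ExpTime |

If the signature omits the auxiliary names, then (b′) is not needed. Indeed, when there is no solution, Lemma 18(2) shows that no clean consistent ABox in that signature is accepted.

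**Containment.** Let $Q_1$ be the full OMQ with TBox $\mathcal V_i$ and query $\exists x\,\mathsf{Acc}(x)$. Let $Q_2$ be the full OMQ with query $q$ and TBox $\mathcal T_0\cup\{X\sqsubseteq C_q\mid X\text{ auxiliary}\}$. A counterexample to $Q_1\subseteq Q_2$ is exactly a consistent, clean, accepted ABox without auxiliary names. By Lemma 18, one exists iff there is a solution. With $\mathcal G_I$ and $\mathcal V_2$, this completes Point 2 for $\mathcal{ELI}$.

**The case of $\mathcal{ELF}$.** Here the twins are placed in the data. Reverse all $r$-atoms in $q$, put $\mathcal G=\emptyset$, and let $C_q=\exists o.(\mathsf{New}\sqcap\mathsf{Old}\sqcap W\sqcap\exists r.\top)$. Extend $\mathcal V_1$ with $\mathsf{func}(r)$ and
$$W\sqcap\exists r.\top\sqsubseteq\exists r.\mathsf{Twin},$$
where $\mathsf{Twin}$ is auxiliary. Add the conjunct $\exists p.\exists r.\mathsf{Twin}$ to the left-hand side of $\mathsf{In}\sqcap\mathsf{Leaf}\sqsubseteq\mathsf{Out}_0$. On a clean ABox, $\mathcal T_0$ now adds nothing, and the verifier adds only auxiliary names and $Z$. So Lemma 17(1) and $(\dagger)$ still hold.

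For a solution $t$, extend $\mathcal A_t^j$ with the twins that $\mathcal G_I$ would create, with all $r$-edges reversed. The result respects both functionality assertions. It is clean by the proof of Lemma 17(3). Every leaf satisfies the new conjunct, so Lemma 18(1) holds for it.

Conversely, suppose that a consistent clean ABox without auxiliary names is accepted. The backward reading in the proof of Lemma 18 must then stop at $\mathsf{In}$ at an individual satisfying $\mathsf{Start}$. The subtree at that address has a finished root and satisfies $\varphi$. By (c), its $\mathsf{Leaf}$ nodes have no children, so they were processed by the modified CI. Since $\mathsf{Twin}$ is not asserted, the image of each of their parents shares an $r$-successor with an instance of $W$. The proof of Lemma 17(2) then excludes clashes, so the subtree is a solution.

The arguments above for containment, and for signatures without auxiliary names, now apply unchanged. ∎

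### C.5 Containment in $\mathcal{EL}$

For the lower bound in Point 2 of Theorem 4, we reduce from containment of OMQs $Q_i=(\mathcal T_i,\Sigma,A_i(x))$ in $(\mathcal{EL},\mathrm{AQ})$. If $\mathcal T_1\models\top\sqsubseteq A_1$, containment can be decided in polynomial time by testing the ABoxes with one assertion. So assume otherwise.

Rename the symbols of $Q_1$ outside $\Sigma$ so that they do not occur in $Q_2$, and call them *private*. Let $E$ and $A$ be fresh, and extend $\mathcal T_2$ with

- $X\sqsubseteq E$ and $\exists r.\top\sqsubseteq E$ for all private concept names $X$ and role names $r$;
- $\exists r.E\sqsubseteq E$ for all $r\in\Sigma$;
- $E\sqsubseteq A$ and $A_2\sqsubseteq A$.

Let $Q_2'$ be the full OMQ with this TBox and the query $A(x)$, and let $Q_1'$ be the full version of $Q_1$. On $\Sigma$-ABoxes, $Q_i'$ agrees with $Q_i$. So $Q_1'\subseteq Q_2'$ implies $Q_1\subseteq Q_2$.

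Conversely, let $Q_1\subseteq Q_2$ and $\mathcal A\models Q_1'(a)$. Consider the individuals reachable from $a$ along directed $\Sigma$-edges. If one of them has a private concept name or an outgoing private edge, then the extended TBox entails $E(a)$. Otherwise, the $\Sigma$-assertions on these individuals already entail $A_1(a)$ under $\mathcal T_1$, since entailment in $\mathcal{EL}$ depends only on the forward reachable part. They mention $a$ because $\mathcal T_1\not\models\top\sqsubseteq A_1$. Hence they entail $A_2(a)$ under $\mathcal T_2$. In both cases, $\mathcal A\models Q_2'(a)$. ∎
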